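# CONJUGATE GRADIENT METHODS WITH AN ARBITRARY STARTING DIRECTION: EIGENVALUE BOUNDS AND THE EXACT RATE ON QUADRATICS

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact rate of convergence of the Fletcher–Reeves and Hestenes–Stiefel methods when they are applied, with exact line searches, to a strictly convex quadratic from an arbitrary downhill starting direction. The starting direction spreads each eigenvalue of the Hessian into an explicitly given interval. The usual polynomial error bound holds on the union of these intervals, and it has the correct exponential rate for every run that does not terminate. A theorem of Nazareth and Nocedal on Beale's method is a special case in which all the intervals are points.

## 1. Introduction

In 1972 Crowder and Wolfe [1] showed that the conjugate gradient method can converge only linearly on a quadratic if its first direction is not the negative gradient. Powell [2] then proved that termination and linear convergence are the only possibilities. Beale [3] restored termination by adding a third term to the recurrence. Nazareth and Nocedal [4, Theorem 2.1] extended Luenberger's eigenvalue bound [5] to Beale's method, under a hypothesis on the starting direction.

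That hypothesis forces Beale's third term to vanish. Their theorem therefore describes the two-term Hestenes–Stiefel method from certain exceptional starting directions. We remove the hypothesis for this method and for the Fletcher–Reeves method. For a strictly convex quadratic, exact line searches and exact arithmetic, we prove the following.

1. The polynomial bound behind [4, Theorem 2.1] holds for every downhill starting direction, once each eigenvalue $\lambda_i$ is replaced by the interval between $\lambda_i$ and $\mu_i$. The $\mu_i$ are the eigenvalues of an explicit rank-two modification of the Hessian.
2. Termination occurs exactly when $\mu_i=\lambda_i$ for all $i$. In every other run the function error stays between two positive multiples of $\rho^{2k}$, where $\rho$ is given by the Green function of the intervals.
3. If the starting direction makes an angle $\theta<\pi/2$ with the negative gradient, and $\kappa$ is the condition number, the Hestenes–Stiefel method reaches relative accuracy $\varepsilon$ in $O(\sqrt\kappa\,\sec\theta\,\log(2/\varepsilon))$ steps without restarts.

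We also determine which systems of intervals occur. When Beale's third term is kept and does not vanish, his method is a deflated conjugate gradient method [6, 7]. We make no new claim about that case.

Section 2 contains the algorithms, two interpretations of them, and the main theorem with its consequences. Section 3 treats variable metrics.

## 2. Conjugate Gradient Methods

Let
$$E(x)=\tfrac12(x-x^*)^TA(x-x^*),\qquad x\in\mathbb R^n,$$
where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$, and let $\kappa=\lambda_n/\lambda_1$. We write $g_k=\nabla E(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $E_k=E(x_k)=\frac12g_k^TA^{-1}g_k$. The set of real polynomials $P$ of degree at most $k$ with $P(0)=1$ is denoted by $\mathcal P_k$.

### 2.1. Basics

#### 2.1.1. Algorithms

Let $d_0$ make an angle $\theta\in[0,\pi/2)$ with $-g_0$, and scale it so that $g_0^Td_0=-\|g_0\|^2$. The point $x_{k+1}$ minimizes $E$ on the line through $x_k$ along $d_k$, and for $k\ge1$
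$$d_k=-g_k+\beta_kd_{k-1},\qquad
\beta_k=\begin{cases}\|g_k\|^2/\|g_{k-1}\|^2&\text{Fletcher–Reeves (FR)},\\ g_k^Ty_{k-1}/d_{k-1}^Ty_{k-1}&\text{Hestenes–Stiefel (HS)}.\end{cases}\tag{2.1}$$
The Polak–Ribière formula agrees here with HS. The scaling of $d_0$ does not affect HS, and FR with another scaling is covered by regarding $(x_1,d_1)$ as the start.

We assume $g_1\ne0$. If some $g_k$ vanishes, the run *terminates* and all later iterates are taken to be $x^*$. A run that starts along the negative gradient is called *ordinary*.

Beale's method adds $(g_k^Ty_0/d_0^Ty_0)d_0$ to the HS direction for $k\ge2$. If it is restarted at every step with the latest direction, it reduces to HS.

From $k=1$ onwards FR and HS obey the same recurrence. Indeed, for HS and $k\ge1$, both $g_k$ and $y_k$ are orthogonal to $d_{k-1}$. Thus $g_{k+1}$ is orthogonal to $d_{k-1}$ and $d_k$, and so
$$g_{k+1}^Tg_k=0\qquad(\text{HS},\ k\ge1).\tag{2.2}$$
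Hence $\beta_{k+1}=\|g_{k+1}\|^2/\|g_k\|^2$. Put $p_k=d_k/\|g_k\|^2$ and $\pi_k=p_k^TAp_k$. For both methods and $k\ge1$,
$$g_k^Tp_k=-1,\qquad g_{k+1}=g_k+\frac{Ap_k}{\pi_k},\qquad p_{k+1}=p_k-\frac{g_{k+1}}{\|g_{k+1}\|^2}.\tag{2.3}$$
It follows that
$$g_{k+1}^Tp_k=0,\qquad E_k-E_{k+1}=\frac1{2\pi_k},\qquad g_k^TA^{-1}g_{k+1}=2E_{k+1}.\tag{2.4}$$

We shall also run (2.3) backwards from $k=1$. The vector $p_{k-1}=p_k+g_k/\|g_k\|^2$ is orthogonal to $g_k$. If it is zero, then $d_k=-g_k$ and we stop. Otherwise we put $g_{k-1}=g_k-Ap_{k-1}/\pi_{k-1}$, which gives $g_{k-1}^Tp_{k-1}=-1$.

Let $\mathcal I$ be the maximal interval of integers on which pairs $(g_k,p_k)$ with $g_k\ne0$ are obtained in this way. In Lemmas 2.1 and 2.2, indices $k\le0$ refer to this continuation. For FR it reproduces the actual pair at $k=0$, but for HS it need not.

#### 2.1.2. Properties and Interpretations

**a)** Powell's theorem [2] does not give the value of the linear rate. Each HS step after the first is at least as good as a steepest descent step, and the general upper bounds known to us for arbitrary $d_0$ are of that order; compare [8]. FR can be slower still [9]. Greenbaum [10] showed that a slightly perturbed recurrence behaves, for a given number of steps, like an exact one whose eigenvalues lie in small intervals. Our intervals are exact, need no smallness assumption, and serve for the whole infinite run.

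**b)** Nazareth and Nocedal assume that Beale's directions satisfy
$$\operatorname{span}\{d_0,\dots,d_k\}=\operatorname{span}\{g_0,\dots,A^{k-1}g_0,\ d_0,\dots,A^kd_0\},\qquad k\ge1.\tag{2.5}$$
They prove [4, (2.35)] that
$$E_{k+1}\le\max_iP(\lambda_i)^2\,E(x_0+d_0),\qquad P\in\mathcal P_k.\tag{2.6}$$
Their Theorem 2.1 follows by Luenberger's choice of $P$. This gives the factor $((b-a)/(b+a))^2$ when at most $k-1$ eigenvalues exceed $b$ and the others lie in $[a,b]$.

Already for $k=1$, (2.5) requires $g_0,d_0,Ad_0$ to be linearly dependent. It also gives $y_0\in\operatorname{span}\{d_0,d_1\}$. Since Beale's directions are conjugate, $g_k^Ty_0=0$ for $k\ge2$. Thus *under (2.5), Beale's run is a terminating HS run.*

**c)** Our analysis rests on two interpretations of (2.3). When (2.2) holds, the recurrence (2.9) below is the discrete Neumann system of Ragnisco [11]. Isospectral rank-two perturbations were used for systems of this kind by Moser [12], and the resolvent formulas we need have their model in the theory of finite-gap Jacobi matrices [13]. We prove what we use of this theory.

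**(i) Interpretation I: A BFGS update with constant spectrum**

For $k\in\mathcal I$ define
$$V_k=I-2\frac{d_kg_k^T}{g_k^Td_k}=I+2p_kg_k^T,\qquad B_k=V_k^TAV_k.$$
Since $\det V_k=-1$, the matrix $B_k$ is positive definite. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $B_1$. We call the closed interval with ends $\lambda_i$ and $\mu_i$ the $i$-th *band*, and denote the union of the bands by $\Lambda$.

Substituting $Ap_k=\pi_k(g_{k+1}-g_k)$ gives
$$B_k=A+2\pi_k(g_kg_{k+1}^T+g_{k+1}g_k^T)=A-ww^T+\tilde w\tilde w^T,\tag{2.7}$$
where $w=\sqrt{\pi_k}\,(g_{k+1}-g_k)$ and $\tilde w=\sqrt{\pi_k}\,(g_{k+1}+g_k)$. So $B_k$ is the BFGS update of the true Hessian, with $-g_{k+1}-g_k$ in place of $y_k$.

**Lemma 2.1.** *All $B_k$, $k\in\mathcal I$, have the eigenvalues $\mu_1,\dots,\mu_n$, and*
$$\prod_i\mu_i=\prod_i\lambda_i,\qquad \max(\lambda_i,\mu_i)\le\min(\lambda_{i+1},\mu_{i+1})\quad(1\le i<n).\tag{2.8}$$
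*Moreover $4\pi_kg_k^Tg_{k+1}=\sum_i(\mu_i-\lambda_i)$ for $k\in\mathcal I$. If $\mathcal I$ has a first or a last element, then $\mu_i=\lambda_i$ for all $i$.*

*Proof.* Let $k,k+1\in\mathcal I$, and let $S=I-2g_{k+1}g_{k+1}^T/\|g_{k+1}\|^2$, an orthogonal reflection. By (2.3), $V_{k+1}S=I-2p_kg_{k+1}^T$. Therefore
$$SB_{k+1}S=A-2g_{k+1}p_k^TA-2Ap_kg_{k+1}^T+4\pi_kg_{k+1}g_{k+1}^T=B_k.$$
This proves the first assertion.

The products in (2.8) agree because $\det V_k=-1$. Both $A$ and $B_k$ arise from $A-ww^T$ by adding a positive semidefinite matrix of rank one. Hence the $(i+1)$-st eigenvalue of $A-ww^T$ separates $\lambda_i,\mu_i$ from $\lambda_{i+1},\mu_{i+1}$. The formula for the sum is the trace of (2.7).

At a first element of $\mathcal I$ we have $d_k=-g_k$, so $V_k$ is orthogonal. At a last element $g_{k+1}=0$, so $B_k=A$. ∎

**(ii) Interpretation II: A two-sided Lanczos recurrence**

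For $k\in\mathcal I$ put
$$q_k=g_k/\|g_k\|,\qquad \sigma_k=\pi_k\|g_k\|\|g_{k+1}\|,\qquad \alpha_k=(\pi_{k-1}+\pi_k)\|g_k\|^2.$$
At a first element of $\mathcal I$ we set $\pi_{k-1}=\sigma_{k-1}=0$. At a last element $\sigma_k=0$. Terms with a zero coefficient are omitted below.

Multiplying $g_k/\|g_k\|^2=p_{k-1}-p_k$ by $\|g_k\|A$ gives
$$Aq_k=-\sigma_{k-1}q_{k-1}+\alpha_kq_k-\sigma_kq_{k+1}.\tag{2.9}$$
Let $J$ be the symmetric tridiagonal matrix, indexed by $\mathcal I$, with diagonal entries $\alpha_k$ and off-diagonal entries $-\sigma_k$.

By (2.7), $2\sigma_k\le q_k^T(B_k-A)q_{k+1}\le\mu_n+\lambda_n$. By (2.9) the $\alpha_k$ are then bounded too. Thus $J$ is a bounded self-adjoint operator on $\ell^2(\mathcal I)$.

**Lemma 2.2.** *The spectrum of $J$ lies in $\Lambda$. If $k\ge0$ and $j,j+k\in\mathcal I$, then*
$$\frac{E_{j+k}}{E_j}=\frac{(J^{-1})_{j+k,j}^2}{(J^{-1})_{jj}\,(J^{-1})_{j+k,j+k}}.\tag{2.10}$$

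*Proof.* Define
$$G_k(z)=q_k^T(A-z)^{-1}q_k,\qquad U_k(z)=1+2\sigma_kq_k^T(A-z)^{-1}q_{k+1},$$
$$W(z)=\prod_{i=1}^n\left(\frac{\mu_i-z}{\lambda_i-z}\right)^{1/2},$$
with principal square roots. The function $W$ is analytic and nonzero off $\Lambda$, and positive on $\mathbb R\setminus\Lambda$. By (2.8), $W(0)=W(\infty)=1$.

Subtract $zq_k$ from (2.9) and multiply by $q_k^T(A-z)^{-1}$. This gives the first identity below. The second follows by computing $\det(B_k-z)/\det(A-z)$ from (2.7) as a $2\times2$ determinant and using Lemma 2.1:
$$U_{k-1}+U_k=2(\alpha_k-z)G_k,\qquad U_k^2-4\sigma_k^2G_kG_{k+1}=W^2.\tag{2.11}$$
The second identity also holds when $\sigma_k=0$, since then $U_k=W=1$.

Let $|z|$ be large. Uniformly in $k$ we have $G_k=-1/z+O(z^{-2})$ and $U_k+W=2+O(1/z)$. Hence
$$u_k=\frac{2\sigma_kG_{k+1}}{U_k+W},\qquad v_k=\frac{2\sigma_kG_k}{U_k+W}$$
have modulus at most $1/2$. By (2.11),
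$$\sigma_ku_k=\frac{U_k-W}{2G_k},\qquad \sigma_{k-1}v_{k-1}=\frac{U_{k-1}-W}{2G_k},$$
and therefore
$$\begin{aligned}
\alpha_k-z-\sigma_ku_k&=(U_{k-1}+W)/(2G_k),\\
\alpha_k-z-\sigma_{k-1}v_{k-1}&=(U_k+W)/(2G_k),\\
\alpha_k-z-\sigma_ku_k-\sigma_{k-1}v_{k-1}&=W/G_k.
\end{aligned}\tag{2.12}$$

Fix $j$ and define a square-summable sequence by
$$\xi_j=G_j/W,\qquad \xi_{l+1}=u_l\xi_l\quad(l\ge j),\qquad \xi_l=v_l\xi_{l+1}\quad(l<j).$$
The first line of (2.12) shows that $(J-z)\xi$ vanishes in the rows after $j$. The second shows that it vanishes in the rows before $j$, and the third that it equals $1$ in row $j$. So $\xi$ is column $j$ of $R(z)=(J-z)^{-1}$.

In particular $R_{jj}=G_j/W$, first for large $z$ and then, by continuation, for all nonreal $z$. The right side is analytic off $\Lambda$ and real on $\mathbb R\setminus\Lambda$. By Stieltjes inversion, the spectral measure of every coordinate vector is supported in $\Lambda$. Hence the spectrum of $J$ lies in $\Lambda$.

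Comparing columns $j$ and $j+k$ of the symmetric matrix $R$, we obtain
$$\Phi(z):=\frac{R_{j+k,j}^2}{R_{jj}R_{j+k,j+k}}=\prod_{l=j}^{j+k-1}u_lv_l=\prod_{l=j}^{j+k-1}\frac{U_l-W}{U_l+W}.\tag{2.13}$$
This identity of meromorphic functions persists on the connected set $\mathbb C\setminus\Lambda$. By (2.4),
$$U_l(0)=1+4\pi_lE_{l+1}=\frac{E_l+E_{l+1}}{E_l-E_{l+1}}.$$
At $z=0$ the $l$-th factor in (2.13) is therefore $E_{l+1}/E_l$, and (2.10) follows. ∎

### 2.2. Generalizations

#### 2.2.1. Arbitrary Starting Direction

Let $K$ be the union of the bands of positive length. If $K$ is not empty, let $\gamma(z,\zeta)$ be the Green function of $\Omega=(\mathbb C\cup\{\infty\})\setminus K$ with pole $\zeta$, extended by zero on $K$. Put
$$\rho=e^{-\gamma(0,\infty)}\in(0,1),\qquad \Gamma=\sum_{i=1}^{n-1}\ \max_{\lambda_i\le\zeta\le\lambda_{i+1}}\gamma(0,\zeta)<\infty.$$
The number $\rho$ is the classical asymptotic convergence factor of $K$ [14]:
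$$\rho=\lim_{k\to\infty}\Big(\min_{P\in\mathcal P_k}\max_K|P|\Big)^{1/k}.\tag{2.14}$$
For $K=[a,b]$ it equals $(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$.

**Theorem 2.1.** *Apply FR or HS with exact line searches to $E$, from any $x_0$ and any downhill $d_0$ for which $g_1\ne0$.*

*(a) For all $j\ge1$, $k\ge0$ and $P\in\mathcal P_k$,*
$$E_{j+k}\le\max_{\lambda\in\Lambda}P(\lambda)^2\;E_j.$$

*(b) The run terminates if and only if $\mu_i=\lambda_i$ for all $i$. In that case, from $x_1$ onwards, it is the final part of an ordinary run.*

*(c) If the run does not terminate, then for all $j\ge1$ and $k\ge0$,*
$$e^{-2\Gamma}\rho^{2k}\le\frac{E_{j+k}}{E_j}\le e^{2\Gamma}\rho^{2k}.$$

*Proof.* (a) We may assume $j+k\in\mathcal I$, since otherwise $E_{j+k}=0$. We use the device of Demko, Moss and Smith [15]. The matrix $J^{-1}(P(J)-I)$ is a polynomial in $J$ of degree less than $k$, so its $(j+k,j)$ entry is zero. The Cauchy–Schwarz inequality in the inner product defined by $J^{-1}$ now gives
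$$(J^{-1})_{j+k,j}^2=(J^{-1}P(J))_{j+k,j}^2\le\|P(J)\|^2\,(J^{-1})_{jj}\,(J^{-1})_{j+k,j+k}.$$
The assertion follows from Lemma 2.2.

(b) If the run terminates, $\mathcal I$ has a last element and Lemma 2.1 applies.

Conversely, suppose $\mu_i=\lambda_i$ for all $i$. Let $Q$ be the minimal polynomial of $A$, of degree $m$. By Lemma 2.2, $Q(J)=0$. If $j$ and $j+m$ were both in $\mathcal I$, we would have
$$Q(J)_{j+m,j}=\pm\,\sigma_j\cdots\sigma_{j+m-1}\ne0.$$
So $\mathcal I$ is finite. Its last element gives termination, and at its first element $d_k=-g_k$.

(c) By (b), $K$ is not empty. The function $\Phi$ in (2.13) is meromorphic in $\Omega$, and $\Phi(0)=E_{j+k}/E_j$. We express $\log|\Phi|$ through Green functions, in the manner of Widom [16].

*Boundary values.* Let $t\in K$ differ from all the $\lambda_i$ and $\mu_i$. By (2.8) it lies in exactly one band. The boundary values of $W$ at $t$ are thus purely imaginary and nonzero, while each $U_l(t)$ is real. So $|\Phi(z)|\to1$ as $z\to t$.

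Let $t$ be one of the finitely many remaining points of $K$. In the upper half of a small disc about $t$, $\Phi$ is a meromorphic function of $\sqrt{z-t}$. Hence $|\Phi(z)|\sim c|z-t|^\nu$ with $c>0$. Since $t$ is a limit of points of the first kind, $\nu=0$ and $c=1$. The lower half of the disc is treated by conjugation. Thus $|\Phi|\to1$ at every point of $K$.

*Zeros and poles.* Since $u_lv_l\sim\sigma_l^2/z^2$, the function $\Phi$ has a zero of order $2k$ at infinity. For the finite points, put
$$X_k=\frac{G_j}{W}\prod_{l=j}^{j+k-1}u_l,\qquad Y_k=\frac{G_j}{W}\prod_{l=j}^{j+k-1}v_l^{-1}.$$
Then
$$\Phi=X_k/Y_k,\qquad X_kY_k=G_jG_{j+k}/W^2.$$
By the first two lines of (2.12), both sequences satisfy
$$\sigma_{j+k}Z_{k+1}=(\alpha_{j+k}-z)Z_k-\sigma_{j+k-1}Z_{k-1},\qquad k\ge1.$$
Also $Y_0-X_0=0$ and
$$Y_1-X_1=\frac{G_j}{W}\cdot\frac{(U_j+W)-(U_j-W)}{2\sigma_jG_j}=\frac1{\sigma_j}.$$
Hence $Y_k-X_k$ is a polynomial in $z$.

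Let $\zeta\in\Omega$ be finite. If $X_k$ has a pole at $\zeta$, it follows that $\Phi(\zeta)=1$. Otherwise $X_k$ and $Y_k$ are both analytic at $\zeta$. Since $W$ is analytic and nonzero in $\Omega$, we then have
$$|\operatorname{ord}_\zeta\Phi|\le\operatorname{ord}_\zeta(X_kY_k)=\operatorname{ord}_\zeta(G_jG_{j+k}).\tag{2.15}$$

Each $G_l$ has the form $\sum_ic_i/(\lambda_i-z)$ with $c_i\ge0$ and $\sum_ic_i=1$. Its finite zeros are therefore simple, lie in $[\lambda_1,\lambda_n]$, and are separated by poles. So each interval $[\lambda_i,\lambda_{i+1}]$ contains at most one of them.

*Conclusion.* The function
$$\log|\Phi(z)|+2k\,\gamma(z,\infty)+\sum_{\zeta\in\Omega\setminus\{\infty\}}(\operatorname{ord}_\zeta\Phi)\,\gamma(z,\zeta)$$
is harmonic in $\Omega$ and tends to zero at $K$. It therefore vanishes identically. At $z=0$ the last sum has absolute value at most $2\Gamma$, by (2.15) and the location of the zeros. This proves (c). ∎

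Under (2.5), Beale's run is a terminating HS run, so by (b) the set $\Lambda$ is the spectrum of $A$. Part (a) with $j=1$ then gives (2.6), with $E_1\le E(x_0+d_0)$ as the constant. Thus Theorem 2.1 contains [4, Theorem 2.1].

The finitely many points of $\Lambda\setminus K$ can be annihilated by a fixed polynomial factor, so they do not affect (2.14). By (c), the best bound in (a) has the true exponential rate in each nonterminating run.

#### 2.2.2. Bounds in Terms of the Starting Angle

The relative width of the bands is controlled by $\theta$ alone. Put
$$\omega=\frac{1+\sin\theta}{1-\sin\theta}.$$

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, with $d_0$ scaled as in Section 2.1.1, the following hold for all $j\ge1$.*

*(a) We have $\lambda_i/\omega\le\mu_i\le\omega\lambda_i$ for all $i$. For HS also $\mu_n\le2\lambda_n$.*

*(b) Let $\tilde\kappa=\omega^2\kappa$ for FR and $\tilde\kappa=\omega\min(\omega,2)\,\kappa$ for HS. Then*
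$$E_{j+k}\le4\left(\frac{\sqrt{\tilde\kappa}-1}{\sqrt{\tilde\kappa}+1}\right)^{2k}E_j,\qquad k\ge1.$$

*(c) Suppose $\omega\le2$, that $r$ distinct eigenvalues exceed $b$, and that the others lie in $[a,b]$, where $0<a\le b$. Then*
$$E_{j+r+1}\le\max\left\{\frac{\omega^2b-a}{\omega^2b+a},\ (\omega-1)\Big(\frac{2\lambda_n}{b}\Big)^r\right\}^2E_j.$$

*Proof.* (a) Let $k\in\mathcal I$, and let $\phi$ be the angle between $p_k$ and $-g_k$, so that $\|g_k\|\|p_k\|=\sec\phi$. If $\phi=0$, then $V_k$ is orthogonal. Otherwise $V_k$ is the identity on the orthogonal complement of the plane spanned by $g_k$ and $p_k$. On that plane it has determinant $-1$ and squared Frobenius norm $4\sec^2\phi-2$. Its extreme squared singular values are therefore
$$\left(\frac{1+\sin\phi}{1-\sin\phi}\right)^{\pm1}.$$
By the Courant–Fischer theorem, each $\mu_i/\lambda_i$ lies between these two numbers. It remains to find $k\in\mathcal I$ with $\phi\le\theta$.

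For FR take $k=0$. For HS with $\beta_1=0$ take $k=1$.

For HS with $\beta_1\ne0$, let $(g_0',p_0')$ be the pair obtained by one backward step from $(g_1,p_1)$. Then $p_0'$ is parallel to $d_0$, and $g_0'\in\operatorname{span}\{g_0,g_1\}$. By (2.2) and the trace identity of Lemma 2.1, $g_0'$ is orthogonal to $g_1$. So $g_0'$ is parallel to the component $h$ of $g_0$ orthogonal to $g_1$. Since $g_1^Td_0=0$,
$$\sec\phi=\frac{\|h\|\|d_0\|}{|h^Td_0|}\le\frac{\|g_0\|\|d_0\|}{|g_0^Td_0|}=\sec\theta.$$

Finally, take $k=1$ in (2.7). The matrix $A-ww^T=A-Ap_1p_1^TA/\pi_1$ is positive semidefinite, so $\|w\|^2\le\lambda_n$. For HS, (2.2) gives $\|\tilde w\|=\|w\|$, and hence $\mu_n\le2\lambda_n$.

(b) By (a), $\Lambda$ lies in an interval whose ends have ratio $\tilde\kappa$. Use the Chebyshev polynomial of that interval in Theorem 2.1(a).

(c) Let $P\in\mathcal P_{r+1}$ vanish at the $r$ large eigenvalues and at $c=(a/\omega+\omega b)/2$. The bands of the other eigenvalues lie in $[a/\omega,\omega b]$. There $|1-\lambda/c|\le(\omega^2b-a)/(\omega^2b+a)$, and the remaining factors of $P$ have modulus at most $1$ because $\omega\le2$.

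On the band of a large eigenvalue, its own factor has modulus at most $\omega-1$. Each of the other $r$ factors has modulus at most $2\lambda_n/b$. Now apply Theorem 2.1(a). ∎

Since $\omega\le4\sec^2\theta$, part (b) gives the step count stated in the Introduction. Part (c) reduces to Luenberger's bound as $\theta\to0$. If $A$ is fixed and has $m$ distinct eigenvalues, the choice $a=b=\lambda_1$ gives $E_{j+m}=O(\theta^2)E_j$, uniformly in $j\ge1$.

For FR with $A=I$ and $\theta>0$ we have $\Lambda=[1/\omega,\omega]$, $\Gamma=0$ and $\rho=\sin\theta$. So the constant $\omega$ is attained, and we recover the slow behaviour of FR observed by Powell [9].

#### 2.2.3. The Bands That Occur

**Theorem 2.3.** *Let $A$ be given, and let $0<\mu_1\le\dots\le\mu_n$ be a list different from $\lambda_1,\dots,\lambda_n$. It arises from some FR run if and only if (2.8) holds. It arises from some HS run if and only if, in addition, $\sum_i\mu_i=\sum_i\lambda_i$.*

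*Proof.* Necessity follows from Lemma 2.1 and (2.2).

For sufficiency, put $\delta_1=0$, $\delta_{i+1}=\max(\lambda_i,\mu_i)$ and $D=\operatorname{diag}(\delta_1,\dots,\delta_n)$. We use the converse of the interlacing theorem [17, Section 4.3]: any numbers $\nu_i$ with $\delta_1\le\nu_1\le\delta_2\le\dots\le\delta_n\le\nu_n$ are the eigenvalues of $D+ww^T$ for some real vector $w$.

Choose $w$ for the $\lambda_i$ and $\tilde w$ for the $\mu_i$. After an orthogonal change of variables, $A=D+ww^T$. Since $\det(D+ww^T)=w_1^2\delta_2\cdots\delta_n$ and the two determinants agree, we may take $\tilde w_1=-w_1\ne0$.

Start FR with $g_0=(\tilde w-w)/2$ and $p_0=e_1/w_1$, where $e_1$ is the first coordinate vector. Then
$$g_0^Tp_0=-1,\qquad Ap_0=w,\qquad \pi_0=1,\qquad g_1=(\tilde w+w)/2.$$
By (2.7), $B_0=D+\tilde w\tilde w^T$, as required. Also $g_1\ne0$, because the lists differ.

If the sums agree, then $\|\tilde w\|=\|w\|$ and $g_0^Tg_1=0$. The two values of $\beta_1$ in (2.1) then coincide, so this run is also an HS run. ∎

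Theorems 2.1 and 2.3 together describe all rates that are possible for a given $A$. As an illustration we find the worst rate of HS for a given condition number. The upper estimate is elementary, and is akin to the two-step estimates used for eigenvalue iterations by Ovtchinnikov [18].

**Corollary 2.1.** *Every nonterminating HS run satisfies*
$$\rho^2\le\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}.$$
*For $A=\operatorname{diag}(1,1,\kappa,\kappa)$ with $\kappa>1$, there is an HS run in which $E_{k+1}/E_k$ equals this bound for all $k\ge1$.*

*Proof.* Let $\tau_k=E_{k+1}/E_k$. For $k\ge2$, (2.2) and (2.9) give $q_k^TAq_k=\alpha_k$. By (2.4) and the Kantorovich inequality,
$$1+\frac{\tau_{k-1}}{1-\tau_{k-1}}+\frac{\tau_k}{1-\tau_k}=(q_k^TAq_k)(q_k^TA^{-1}q_k)\le\frac{(\kappa+1)^2}{4\kappa}.$$
The function $\tau/(1-\tau)$ is convex in $\log\tau$. So $\bar\tau=\sqrt{\tau_{k-1}\tau_k}$ satisfies $\bar\tau/(1-\bar\tau)\le(\kappa-1)^2/(8\kappa)$. Solving for $\bar\tau$ and using Theorem 2.1(c) gives the bound.

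For the example put $\mu_2=\mu_3=(1+\kappa)/2$, and determine $\mu_1<\mu_4$ by
$$\mu_1+\mu_4=1+\kappa,\qquad \sqrt{\mu_1\mu_4}=2\kappa/(1+\kappa).$$
Then $\mu_1<1$ and $\mu_4>\kappa$, and the conditions of Theorem 2.3 hold. The bands fill $[\mu_1,\mu_4]$, so $\Gamma=0$. By Theorem 2.1(c),
$$\frac{E_{k+1}}{E_k}=\rho^2=\frac{\mu_1+\mu_4-2\sqrt{\mu_1\mu_4}}{\mu_1+\mu_4+2\sqrt{\mu_1\mu_4}}=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}.\qquad∎$$

### 2.3. Strategies

The proof of Theorem 2.2 allows $\theta$ to be replaced by the angle between $d_k$ and $-g_k$ at any one iteration $k\ge1$. On a quadratic, a single observed angle bounded away from $\pi/2$ therefore guarantees a square-root dependence on $\kappa$ for the whole run, with no restart. Corollary 2.1 shows that some condition of this kind is needed. The bands never shrink during a run, so termination cannot be regained merely by continuing to iterate.

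## 3. Conjugate Gradient Methods with Variable Metric

Let $H$ be symmetric and positive definite. The variable storage method of [4, Section 3.1] uses, for $k\ge1$,
$$d_k=-H_kg_k+\frac{y_{k-1}^TH_kg_k}{y_{k-1}^Td_{k-1}}\,d_{k-1}.\tag{3.1}$$
Here $H_k$ is obtained from $H$ by updates of Broyden's class, using some (possibly none) of the pairs $(s_j,y_j)$ with $j\le k-2$. We require each $H_k$ to be positive definite.

The only property of an update $M\mapsto M_+$ with a pair $(s,y)$ that we need is
$$s^Tg=y^TMg=0\quad\Longrightarrow\quad M_+g=Mg.\tag{3.2}$$

Termination for $d_0=-Hg_0$ is [4, Theorem 3.1]. We now allow any downhill $d_0$ with $y_0^THg_1\ne0$. In the excluded case $d_1=-Hg_1$, and one can simply begin at $x_1$. As before, $V_k=I-2d_kg_k^T/(g_k^Td_k)$.

**Theorem 3.1.** *Apply (3.1) with exact line searches to $E$, from such a direction $d_0$.*

*(a) The method terminates for every choice of the updates if and only if $HA$ and $HV_1^TAV_1$ have the same eigenvalues, counted with multiplicity. The iterates are then independent of the updates.*

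*(b) Suppose $H_k=\bar H$ for all $k\ge l$, where $l\ge1$ and $g_l\ne0$. Then the bounds and the termination criterion of Theorem 2.1 hold for $j\ge l$, with the bands formed from the eigenvalues of $\bar HA$ and $\bar HV_l^TAV_l$.*

*Proof.* We begin with (b). Write $\bar H=LL^T$ and substitute $x=L\hat x$. The direction $d_{l-1}$ is downhill, and from $(x_{l-1},d_{l-1})$ onwards (3.1) becomes HS. The matrices $A$ and $V_l$ become $L^TAL$ and $L^{-1}V_lL$, so $B_l$ becomes $L^TV_l^TAV_lL$. The eigenvalues are those stated, and Theorem 2.1 applies.

In (a), necessity follows from (b) by making no updates.

Conversely, suppose the eigenvalues agree. By Theorem 2.1(b), the run without updates is, from $x_1$ onwards, part of an ordinary conjugate gradient run with metric $H$. Since $y_0^THg_1\ne0$, the preceding direction of that ordinary run is parallel to $d_0$. The usual orthogonality relations therefore give
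$$s_j^Tg_k=y_j^THg_k=0,\qquad 0\le j\le k-2.$$
We finish as in [4]. If the run with updates agrees with this one up to $x_k$, repeated use of (3.2) gives $H_kg_k=Hg_k$. The next step then agrees too. By induction the two runs coincide, so both terminate. ∎
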